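\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Tight Sample Complexity of Strongly-Convex-Strongly-Concave\\
Minimax Optimization with Smooth Convex-Concave Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of stochastic minimax optimization when every sample function is convex-concave and $L$-smooth on the whole space, only their mean is $\mu_p$-strongly convex and $\mu_d$-strongly concave ($\mu_p\le\mu_d$), and the gradient variance is specified at the saddle point alone. Let $S$ be this variance, with each block divided by its modulus, and let $\Delta$ bound the squared initial distance in the norm weighted by the moduli. An extragradient method that evaluates each sample twice attains an expected duality gap $\epsilon$ with
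\[
\cO\Big(\frac{L}{\mu_p}\log\frac{L\Delta}{\mu_d\epsilon}
+\frac{L}{\sqrt{\mu_p\mu_d}}\sqrt{\frac S\epsilon}+\frac S\epsilon\Big)
\]
gradient evaluations, for $\epsilon\le\Delta/256$. If $L\ge4\mu_d$ and the dimension is unrestricted, all three terms are necessary, even for methods that see the sample functions in full. The middle term has no counterpart in minimization, and it disappears when the error is measured by distance. In the same range of parameters, methods that evaluate each sample once have complexity $\Theta\big(\frac{L^2}{\mu_p\mu_d}\log\frac\Delta\epsilon+\frac S\epsilon\big)$. We also give a catalyst scheme that attains a primal gap $\epsilon$ in $\tilde\cO(L/\sqrt{\mu_p\mu_d})$ mini-batch steps. Its sample complexity, in terms of the total variance at the saddle point, is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec_intro}

This paper concerns the stochastic minimax problem
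\begin{align}\label{problem}
f^*:=\min_{x\in X}\Big\{f(x):=\max_{y\in Y}F(x,y)\Big\},
\qquad F(x,y):=\EE[F(x,y,\xi)],
\end{align}
where $X$ and $Y$ are compact convex subsets of Euclidean spaces. Write $z=(x,y)$, $Z=X\times Y$, $G(z,\xi)=(\nabla_xF(z,\xi),-\nabla_yF(z,\xi))$ and $G(z)=\EE[G(z,\xi)]$. We make three assumptions.
\begin{itemize}
\item[(A1)] Each $F(\cdot,\xi)$ is convex-concave on the whole space and has an $L$-Lipschitz gradient.
\item[(A2)] The mean $F$ is finite. On $Z$ it is $\mu_p$-strongly convex in $x$ and $\mu_d$-strongly concave in $y$, with $0<\mu_p\le\mu_d\le L$.
\item[(A3)] At the saddle point $z^*$, the variances of $\nabla_xF(z^*,\xi)$ and $\nabla_yF(z^*,\xi)$ are at most $\sigma_p^2$ and $\sigma_d^2$.
\end{itemize}
A typical sample is $\ell_1(\inner{a_\xi}{x})+\inner{y}{A_\xi x}-\ell_2(\inner{b_\xi}{y})$ with smooth convex losses $\ell_1,\ell_2$. It is curved in only one direction of each block, so that (A2) is a result of averaging.

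A method draws independent copies of $\xi$. A call to the stochastic first-order oracle (SFO) returns $G(z,\xi)$ for a drawn sample, at a point $z$ that need not lie in $Z$. We measure the error of a point $z\in Z$ by the primal gap $f(x)-f^*$, by the squared distance $\norm{z-z^*}_\mu^2$, where $\norm z_\mu^2:=\mu_p\norm x^2+\mu_d\norm y^2$, or by the duality gap
\[
\Gap(z):=\max_{u\in Z}Q(z;u),\qquad Q(z;u):=F(x,u_y)-F(u_x,y).
\]
The duality gap dominates both the primal gap and $\frac12\norm{z-z^*}_\mu^2$. An initial point $z_0\in Z$ with $\norm{z_0-z^*}_\mu^2\le\Delta$ is given, and we abbreviate
\[
\kappa=\frac L{\mu_p},\qquad \chi=\frac L{\sqrt{\mu_p\mu_d}},\qquad
\sigma^2=\sigma_p^2+\sigma_d^2,\qquad S=\frac{\sigma_p^2}{\mu_p}+\frac{\sigma_d^2}{\mu_d}.
\]
Note that $\chi\le\kappa\le\chi^2$.

With exact gradients, the complexity of \eqref{problem} is of order $\chi\log(1/\epsilon)$; see \cite{zhz,ibrahim} for lower bounds and \cite{ljj,kg,recapp} for algorithms. Lan and Li \cite{lanli} carried this rate over to noisy gradients. By catalyzing a regularized extragradient method, they obtained a primal gap $\epsilon$ with $\tilde\cO(\chi+\bar\sigma^2/(\mu_p\epsilon))$ calls, where $\bar\sigma^2$ bounds the variance \emph{at every point}. One of their motivations is that mini-batches then reduce the number of iterations to the noiseless one. Their result needs no convexity of the samples, and it is preferable to ours when $\bar\sigma$ is small. When the coupling $A_\xi$ is random, however, $\bar\sigma$ can be of order $L\operatorname{diam}(Z)$ even though $\sigma=0$.

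For minimization this difficulty is well understood. With smooth convex samples, $\tilde\cO(L/\mu+\sigma^2/(\mu\epsilon))$ samples suffice \cite{nsw}, and they can be arranged in $\tilde\cO(\sqrt{L/\mu})$ mini-batches \cite{ws,ijll}. These results rest on the cocoercivity of sample gradients, which fails for $G(\cdot,\xi)$. For variational inequalities, one can assume cocoercivity in expectation \cite{loizou} or let the variance grow with the distance to the solution \cite{iusem,kll,jlz}. Under (A1)--(A3), the linear rates obtained in these ways involve the \emph{square} of the condition number.

The work closest to ours is on the extragradient method that uses the same sample in both steps. Mishchenko et al.\ \cite{mishchenko} obtained a rate linear in the condition number, with noise measured at the solution, when strong convexity is supplied by a known regularizer. The rate of Gorbunov et al.\ \cite{gorbunov} depends on an average of the moduli of the individual samples, as does that of \cite{polyak}. This average vanishes in the example above. Bilinear games are treated in \cite{bilinear}, and recent results on reusing samples in monotone problems appear in \cite{yoonloizou,leekim}. We are not aware of a tight bound under (A1)--(A3), or of a method that combines a sample complexity linear in $\kappa$ with the accelerated number of iterations.

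Our contributions are threefold. First, we give an antithetic extragradient method, which evaluates every sample twice and attains the second row of Table~\ref{table} (Theorem~\ref{thm_aeg}). Its analysis rests on a parallelogram inequality for monotone operators, which replaces cocoercivity. The same inequality shows that the ordinary same-sample extragradient method needs strong monotonicity only in the mean (Proposition~\ref{prop_seg}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
access to each sample & $\EE\norm{z-z^*}_\mu^2\le\epsilon$ & $\EE\Gap(z)\le\epsilon$\\ \hline
one call & $\chi^2\log\frac\Delta\epsilon+\frac S\epsilon$
& $\chi^2\log\frac\Delta\epsilon+\frac S\epsilon$\\
two calls, or unrestricted & $\kappa\log\frac\Delta\epsilon+\frac S\epsilon$
& $\kappa\log\frac{L\Delta}{\mu_d\epsilon}+\chi\sqrt{\frac S\epsilon}+\frac S\epsilon$
\end{tabular}
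\caption{Worst-case number of samples under (A1)--(A3), up to absolute constants, for $L\ge4\mu_d$, $\epsilon\le\Delta/256$ and unrestricted dimension.}\label{table}
\end{table}

Second, we prove that every entry of the table is also a lower bound for randomized methods (Corollary~\ref{cor_table}). A second call on each sample can therefore save a polynomial factor, and further calls save at most a constant. Moreover, a small gap can be polynomially more expensive than a small distance. For instance, let $\mu_p=\mu_d$ and $S/\epsilon=\kappa$. Up to logarithms, the distance then costs $\kappa$ samples, the gap costs $\kappa^{3/2}$, and either costs $\kappa^2$ with one call per sample.

Third, we accelerate the method by a variant of the catalyst scheme of \cite{lanli}. It attains an expected primal gap $\epsilon$ in $\tilde\cO(\chi)$ mini-batch steps, with
\[
\tilde\cO\Big(\kappa+\chi\frac{\sigma}{\sqrt{\mu_p\epsilon}}+\frac{\sigma^2}{\mu_p\epsilon}\Big)
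\]
SFO calls in expectation (Theorem~\ref{thm_cat}). Up to logarithmic factors, the number of steps is the noiseless one, and the number of calls is optimal in terms of $\sigma$.

The paper proceeds as follows. Section~\ref{sec_oracle} constructs the antithetic oracle. Section~\ref{sec_eg} combines it with the extragradient method, and Section~\ref{sec_cat} develops the catalyst scheme. Section~\ref{sec_lower} contains the lower bounds.

\section{An Antithetic Oracle for Minimax Optimization}\label{sec_oracle}

We begin with some consequences of the assumptions. By (A2),
\begin{align}\label{sc}
Q(z;u)+\tfrac12\norm{z-u}_\mu^2\le\inner{G(z)}{z-u},\qquad z,u\in Z.
\end{align}
Hence $\inner{G(z)-G(u)}{z-u}\ge\norm{z-u}_\mu^2$ on $Z$. The saddle point satisfies $Q(z;z^*)\ge0$ and $\inner{G(z^*)}{z-z^*}\ge0$ for all $z\in Z$.

Let $V_p(z)$ and $V_d(z)$ be the variances of $\nabla_xF(z,\xi)$ and $\nabla_yF(z,\xi)$, and let $V=V_p+V_d$. By (A1), the function $\sqrt V$ is $L$-Lipschitz. Let $L_{xy}\le L$ be a common Lipschitz constant of the maps $\nabla_xF(x,\cdot,\xi)$ and $\nabla_yF(\cdot,y,\xi)$. The standard inequality for smooth convex functions gives, for $x\in X$,
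\[
\EE\norm{\nabla_xF(x,y^*,\xi)-\nabla_xF(z^*,\xi)}^2
\le2L\big[F(x,y^*)-f^*-\inner{\nabla_xF(z^*)}{x-x^*}\big]\le2L[F(x,y^*)-f^*].
\]
Moving from $z^*$ to $z\in Z$ through $(x,y^*)$, and arguing symmetrically for $V_d$, we obtain
\begin{align}
V_p(z)&\le3\sigma_p^2+6L[F(x,y^*)-f^*]+3L_{xy}^2\norm{y-y^*}^2,\label{varp}\\
V(z)&\le3\sigma^2+6L\,Q(z;z^*)+3L_{xy}^2\norm{z-z^*}^2.\label{var}
\end{align}
The last term of \eqref{var} is the source of the squared condition number. We will offset it by evaluating each sample at a point displaced by its own noise. That point depends on the sample, so (A2) cannot be applied to it. The next lemma moves the estimate to a point that does not depend on the displacement, at a cost that is only quadratic in the displacement.

\begin{lemma}[Parallelogram inequality]\label{lem_par}
Let $M:\RR^n\to\RR^n$ be monotone and $L$-Lipschitz, and let $q(a,b)=\inner{M(a)-M(b)}{a-b}$. Then for all $a,b,w\in\RR^n$,
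\[
q(a+w,b)\ge q\big(\tfrac{a+b}2,b\big)-L\norm w^2.
\]
\end{lemma}

\begin{proof}
Put $m=(a+b)/2$, $m'=m+w$ and $p=a+w$, so that $b+p=m+m'$. Then
\[
q(b,m)+q(m,p)+q(p,m')+q(m',b)=q(b,p)+q(m,m').
\]
Indeed, $M(b)$ is paired with $(b-m)+(b-m')=b-p$ on the left and with $b-p$ on the right, and the other three vertices are checked in the same way. Every term on the left is nonnegative, and $q(m,m')\le L\norm w^2$.
\end{proof}

For two independent samples $\xi,\xi'$, define
\[
G_\pm(z,w)=\tfrac12\big[G(z-w,\xi)\pm G(z+w,\xi')\big].
\]
Both maps are $L$-Lipschitz in each argument, and
\begin{align}\label{half}
\EE\norm{G_+(z,0)-G(z)}^2=\EE\norm{G_-(z,0)}^2=V(z)/2.
\end{align}
Fix $0<\alpha\le1/(8L)$. Set $w^0=0$ and $w^{j+1}=\alpha G_-(z,w^j)$. This iteration is a contraction, and $\norm{w^{j+1}-w^j}\le(\alpha L)^j\norm{w^1}$. It converges to a fixed point $w^\infty$ with $\norm{w^\infty-w^1}\le\norm{w^1}/7$. We write
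\[
\bar G_j(z)=\EE[G_+(z,w^j)],\qquad j\in\{1,\infty\}.
\]
Algorithm~\ref{alg_oracle} returns an unbiased estimate of $\bar G_j(z)$. For $j=1$ it makes two calls on each of its two samples. For $j=\infty$, which is needed only in Section~\ref{sec_cat}, it uses randomized truncation \cite{rheeglynn} and makes $2(J+1)$ calls, six on average. Randomized truncation was applied to proximal steps in \cite{recapp}.

\begin{algorithm}[H]
\caption{\texttt{ANT}$_j(z;\alpha)$: antithetic oracle, $j\in\{1,\infty\}$}\label{alg_oracle}
\begin{algorithmic}
\STATE Draw fresh samples $\xi,\xi'$.
\STATE If $j=1$, return $G_+(z,w^1)$.
\STATE If $j=\infty$, draw $J\ge1$ with $\Pr(J=i)=2^{-i}$, and return
$G_+(z,0)+2^J[G_+(z,w^J)-G_+(z,w^{J-1})]$.
\end{algorithmic}
\end{algorithm}

The main property of the oracle is the positive multiple of $V(z)$ in the following bound.

\begin{lemma}\label{lem_oracle}
Let $0<\alpha\le1/(8L)$ and $j\in\{1,\infty\}$. Then $\bar G_j$ is $2L$-Lipschitz, the variance of $\texttt{ANT}_j(z;\alpha)$ is at most $V(z)$, and
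\begin{align}\label{coercive}
\inner{\bar G_j(z)}{z-z^*}\ge\tfrac14\norm{z-z^*}_\mu^2+\tfrac\alpha6V(z)-\tfrac\alpha2\sigma^2,\qquad z\in Z.
\end{align}
\end{lemma}

\begin{proof}
By induction, each $w^i$ is a $\frac17$-Lipschitz function of $z$. Thus $\bar G_j$ is $\frac87L$-Lipschitz. The output of the oracle is $G_+(z,0)$ plus a correction. For either $j$, the second moment of the correction is at most
\[
\sum_{i\ge1}2^iL^2(\alpha L)^{2i-2}\,\EE\norm{w^1}^2
=\frac{V(z)}2\sum_{i\ge1}(2\alpha^2L^2)^i\le\frac{V(z)}{62}.
\]
By \eqref{half}, the variance is at most $(2^{-1/2}+62^{-1/2})^2V(z)\le V(z)$.

For \eqref{coercive}, let $w=w^j$, and let $q_\xi$ be the function $q$ associated with $G(\cdot,\xi)$. Expanding the definitions gives
\[
\inner{G_+(z,w)-G_+(z^*,0)}{z-z^*}
=\tfrac12q_\xi(z-w,z^*)+\tfrac12q_{\xi'}(z+w,z^*)+\inner{G_-(z,w)-G_-(z^*,0)}{w}.
\]
For both values of $j$ we have $\norm{\alpha G_-(z,w)-w}\le\alpha L\norm w$, so $\inner{G_-(z,w)}w\ge(\frac1\alpha-L)\norm w^2$. Also, $\inner{G_-(z^*,0)}w\le\frac1{4\alpha}\norm w^2+\alpha\norm{G_-(z^*,0)}^2$. Apply Lemma~\ref{lem_par} to each sample, with $m=(z+z^*)/2$. Since $\frac1\alpha-2L-\frac1{4\alpha}\ge\frac1{2\alpha}$, the right-hand side above is at least
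\[
\tfrac12q_\xi(m,z^*)+\tfrac12q_{\xi'}(m,z^*)+\tfrac1{2\alpha}\norm w^2-\alpha\norm{G_-(z^*,0)}^2.
\]
Now take expectations. The point $m\in Z$ is deterministic, so $\EE q_\xi(m,z^*)\ge\frac14\norm{z-z^*}_\mu^2$. Moreover, $\EE\norm w^2\ge\frac{36}{49}\cdot\frac{\alpha^2}2V(z)\ge\frac{\alpha^2}3V(z)$. Together with \eqref{half} at $z^*$ and $\inner{G(z^*)}{z-z^*}\ge0$, this proves \eqref{coercive}.
\end{proof}

The duality gap involves reference points other than $z^*$. For these points the oracle has a bias, whose leading term involves only the cross constant $L_{xy}$.

\begin{lemma}\label{lem_bias}
For all $z,u\in Z$,
\begin{align}\label{bias}
Q(z;u)\le\inner{\bar G_1(z)}{z-u}+\tfrac12L\alpha^2V(z)+L_{xy}\,\alpha\sqrt{V(z)/2}\;\norm{z-u}.
\end{align}
\end{lemma}

\begin{proof}
The function $Q_\xi(z;u)=F(x,u_y,\xi)-F(u_x,y,\xi)$ is convex in $z$, and its gradient differs from $G(z,\xi)$ by at most $L_{xy}\norm{z-u}$. For any $z'$ we also have $Q_\xi(z';u)\le\inner{G(z',\xi)}{z'-u}$. Therefore
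\begin{align*}
Q_\xi(z;u)&\le\inner{G(z',\xi)}{z'-u}+\inner{G(z,\xi)}{z-z'}+L_{xy}\norm{z-u}\norm{z-z'}\\
&\le\inner{G(z',\xi)}{z-u}+L\norm{z-z'}^2+L_{xy}\norm{z-u}\norm{z-z'}.
\end{align*}
Use this with $z'=z-w^1$ for $\xi$ and with $z'=z+w^1$ for $\xi'$. Average the two inequalities and take expectations, recalling that $\EE\norm{w^1}^2=\alpha^2V(z)/2$.
\end{proof}

\section{Antithetic Extragradient for Minimax Optimization}\label{sec_eg}

All our methods use the stochastic extragradient step \cite{jnt} with a regularizer $\psi(z)=\frac\beta2\norm{z-c}^2$, where $\beta\ge0$:
\begin{align}\label{step}
\begin{split}
\hat z_t&=\argmin_{z\in Z}\ \eta[\inner{g_t}z+\psi(z)]+\tfrac12\norm{z-z_t}^2,\\
z_{t+1}&=\argmin_{z\in Z}\ \eta[\inner{\hat g_t}z+\psi(z)]+\tfrac12\norm{z-z_t}^2.
\end{split}
\end{align}

\begin{lemma}\label{lem_step}
Let $e_t=\frac{\eta^2}2\norm{\hat g_t-g_t}^2-\frac12\norm{\hat z_t-z_t}^2$. For any $g_t,\hat g_t$ and all $u\in Z$,
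\begin{align}\label{onestep}
\eta\big[\inner{\hat g_t}{\hat z_t-u}+\psi(\hat z_t)-\psi(u)\big]
\le\tfrac12\norm{z_t-u}^2-\tfrac{1+\eta\beta}2\norm{z_{t+1}-u}^2+e_t.
\end{align}
Suppose further that $g_t$ and $\hat g_t$ are fresh outputs, at $z_t$ and $\hat z_t$, of an oracle whose mean is $2L$-Lipschitz and whose variance at $z$ is at most $V(z)/b$, where $b\ge1$. If $\eta\le1/(6L)$, then
\begin{align}\label{et}
\EE e_t\le\tfrac{5\eta^2}b\,\EE V(\hat z_t)-\tfrac14\EE\norm{\hat z_t-z_t}^2.
\end{align}
\end{lemma}

\begin{proof}
Strong convexity of the two subproblems gives
\begin{align*}
\eta[\inner{g_t}{\hat z_t-z_{t+1}}+\psi(\hat z_t)-\psi(z_{t+1})]
&\le\tfrac12\norm{z_{t+1}-z_t}^2-\tfrac12\norm{\hat z_t-z_t}^2-\tfrac12\norm{z_{t+1}-\hat z_t}^2,\\
\eta[\inner{\hat g_t}{z_{t+1}-u}+\psi(z_{t+1})-\psi(u)]
&\le\tfrac12\norm{z_t-u}^2-\tfrac12\norm{z_{t+1}-z_t}^2-\tfrac{1+\eta\beta}2\norm{z_{t+1}-u}^2.
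\end{align*}
Adding these to $\eta\inner{\hat g_t-g_t}{\hat z_t-z_{t+1}}\le\frac{\eta^2}2\norm{\hat g_t-g_t}^2+\frac12\norm{z_{t+1}-\hat z_t}^2$ proves \eqref{onestep}. Since $V(z_t)\le2V(\hat z_t)+2L^2\norm{\hat z_t-z_t}^2$, we have
\[
\EE\norm{\hat g_t-g_t}^2\le\tfrac3b\EE[V(\hat z_t)+V(z_t)]+12L^2\EE\norm{\hat z_t-z_t}^2
\le\tfrac9b\EE V(\hat z_t)+18L^2\EE\norm{\hat z_t-z_t}^2,
\]
and \eqref{et} follows.
\end{proof}

Algorithm~\ref{alg_aeg} works in the \emph{scaled variables} $(\sqrt{\mu_p}\,x,\sqrt{\mu_d}\,y)$. In these variables the gap is unchanged and $\norm\cdot_\mu$ is the Euclidean norm. The preceding results apply with
\begin{align}\label{scaled}
(\mu_p,\mu_d,L,L_{xy},\sigma^2)\quad\text{replaced by}\quad(1,1,\kappa,\chi,S).
\end{align}
The first two phases follow a familiar stepsize schedule \cite{stich}, and the third converts a small distance into a small gap. The stepsizes do not depend on $S$ or $\Delta$.

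\begin{algorithm}[H]
\caption{\texttt{AEG}: antithetic extragradient, in the scaled variables}\label{alg_aeg}
\begin{algorithmic}
\STATE {\bf Input:} $z_0\in Z$, a number $t_0$, and an integer $T\ge t_0$.
\FOR{$t=0,1,\ldots,3T-1$}
\STATE Set $\eta_t=8/t_0$ if $t<T$, \ $\eta_t=8/(t_0+t-T)$ if $T\le t<2T$, \ and $\eta_t=8/T$ if $t\ge2T$.
\STATE Perform \eqref{step} with $\psi=0$, $\eta=\eta_t$, $g_t=\texttt{ANT}_1(z_t;60\eta_t)$ and $\hat g_t=\texttt{ANT}_1(\hat z_t;60\eta_t)$.
\ENDFOR
\STATE {\bf Output:} $\bar z=\frac1T\sum_{t=2T}^{3T-1}\hat z_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_aeg}
Assume (A1)--(A3). Let $t_0=3840\kappa$, $T\ge t_0$ and
\[
R=\Delta e^{-2T/t_0}+5760\,S/T.
\]
Then \texttt{AEG} makes two SFO calls on each of $12T$ samples, and
\[
\EE\norm{\bar z-z^*}_\mu^2\le R/2,\qquad \EE\Gap(\bar z)\le\big(1+5760\,\chi^2/T\big)R.
\]
\end{theorem}

\begin{proof}
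We use the constants \eqref{scaled}. The parameter $\alpha=60\eta_t$ is at most $1/(8\kappa)$, so Lemmas~\ref{lem_oracle} and~\ref{lem_step} apply. Let $\rho_t=\EE\norm{z_t-z^*}^2$. Take $u=z^*$ in \eqref{onestep}, and use \eqref{coercive} and \eqref{et} with $b=1$. This gives
\begin{align}\label{rec}
\rho_{t+1}+\tfrac{\eta_t}2\EE\norm{\hat z_t-z^*}^2+\tfrac12\EE\norm{\hat z_t-z_t}^2
+10\eta_t^2\,\EE V(\hat z_t)\le\rho_t+60\eta_t^2S.
\end{align}
As $\eta_t\le1$, it follows that $\rho_{t+1}\le(1-\eta_t/4)\rho_t+60\eta_t^2S$. The first phase therefore ends with $\rho_T\le\Delta e^{-2T/t_0}+1920S/t_0$. In the second phase, with $s=t_0+t-T$, we have
\[
s(s-1)\rho_{t+1}\le(s-1)(s-2)\rho_t+3840S.
\]
Summing gives $T^2\rho_{2T}\le t_0^2\rho_T+3840ST$, and hence $\rho_{2T}\le R$.

From now on, sums range over the third phase, where $\eta_t=8/T$ and $\alpha=480/T$. Let $\bar V=\frac1T\sum\EE V(\hat z_t)$. Summing \eqref{rec} gives $\frac4T\sum\EE\norm{\hat z_t-z^*}^2+\frac{640}T\bar V\le R+3840S/T\le2R$. Thus
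\begin{align}\label{averages}
\tfrac1T\textstyle\sum\EE\norm{\hat z_t-z^*}^2\le R/2,\qquad \bar V\le RT/320,
\end{align}
and the distance bound follows by convexity.

For the gap, put $\zeta_t=\hat g_t-\bar G_1(\hat z_t)$ and $\bar\zeta=\frac1T\sum\zeta_t$. By \eqref{bias}, \eqref{onestep} and the convexity of $Q(\cdot\,;u)$, the following holds for all $u\in Z$ simultaneously:
\begin{align*}
Q(\bar z;u)\le{}&\tfrac1{16}\norm{z_{2T}-u}^2+\tfrac18\textstyle\sum e_t
-\tfrac1T\sum\inner{\zeta_t}{\hat z_t-z^*}+\inner{\bar\zeta}{u-z^*}\\
&+\tfrac1T\textstyle\sum\Big[\tfrac12\kappa\alpha^2V(\hat z_t)+\chi\alpha\sqrt{V(\hat z_t)/2}\,\norm{\hat z_t-u}\Big].
\end{align*}
The three terms that contain $u$ satisfy
\begin{align*}
\tfrac1{16}\norm{z_{2T}-u}^2&\le\tfrac18\norm{u-z^*}^2+\tfrac18\norm{z_{2T}-z^*}^2,\\
\inner{\bar\zeta}{u-z^*}&\le\tfrac1{16}\norm{u-z^*}^2+4\norm{\bar\zeta}^2,\\
\chi\alpha\sqrt{V(\hat z_t)/2}\,\norm{\hat z_t-u}
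&\le\tfrac1{16}\norm{u-z^*}^2+\tfrac1{16}\norm{\hat z_t-z^*}^2+4\chi^2\alpha^2V(\hat z_t).
\end{align*}
Let $u$ maximize the $1$-strongly concave function $Q(\bar z;\cdot)$ over $Z$. Since $Q(\bar z;z^*)\ge0$, we have $\frac14\norm{u-z^*}^2\le\frac12\Gap(\bar z)$. The $\zeta_t$ are martingale differences, so $\EE\inner{\zeta_t}{\hat z_t-z^*}=0$ and $\EE\norm{\bar\zeta}^2\le\bar V/T$. Using \eqref{et}, \eqref{averages} and $\frac12\kappa\alpha^2\le30/T$, we conclude that
\[
\tfrac12\EE\Gap(\bar z)\le\frac R8+\frac R{32}+\frac{40+4+30}T\bar V+4\chi^2\alpha^2\bar V
\le\frac R2+\frac{2880\chi^2R}T.\qedhere
\]
\end{proof}

With smaller stepsizes, the same proof covers the plain oracle.

\begin{corollary}\label{cor_one}
In Algorithm~\ref{alg_aeg}, replace each use of $\texttt{ANT}_1$ by one SFO call on a fresh sample, and take $t_0=3840\chi^2$. Then both error bounds of Theorem~\ref{thm_aeg} hold with this $t_0$.
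\end{corollary}

\begin{proof}
In the scaled variables, the plain oracle has a $\kappa$-Lipschitz mean and variance $V$. It satisfies \eqref{bias} by \eqref{sc}. Since now $\alpha\le1/(8\chi^2)\le1/(8\kappa)$, only \eqref{coercive} remains to be checked. Let $I=\inner{G(z)}{z-z^*}$. By \eqref{sc}, \eqref{var} and $\kappa\le\chi^2$, we have $V(z)\le3S+6\chi^2I$ and $\norm{z-z^*}^2\le2I$. The right-hand side of \eqref{coercive} is therefore at most $I/2+I/8\le I$.
\end{proof}

We close this section with a consequence of Lemma~\ref{lem_par} for the method studied in \cite{mishchenko,gorbunov}. It does not use the minimax structure.

\begin{proposition}\label{prop_seg}
Let each $G(\cdot,\xi)$ be monotone and $L$-Lipschitz on the whole space, and let the mean $G$ be $\mu$-strongly monotone on $Z$. Let $z^*$ solve the variational inequality for $G$ on $Z$, and let $G(z^*,\xi)$ have variance at most $\sigma^2$. Perform \eqref{step} with $\psi=0$, $\eta\le1/(5L)$, $g_t=G(z_t,\xi_t)$ and $\hat g_t=G(\hat z_t,\xi_t)$. Then
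\[
\EE\norm{z_{t+1}-z^*}^2\le(1-\eta\mu/2)\,\EE\norm{z_t-z^*}^2+2\eta^2\sigma^2.
\]
\end{proposition}

\begin{proof}
Let $w=\hat z_t-z_t$ and $\zeta=G(z^*,\xi_t)-G(z^*)$. By Lemma~\ref{lem_par} and $\inner{G(z^*)}{\hat z_t-z^*}\ge0$,
\[
\eta\inner{\hat g_t}{\hat z_t-z^*}\ge\eta\,q_{\xi_t}\big(\tfrac{z_t+z^*}2,z^*\big)
+\eta\inner\zeta{z_t-z^*}-\eta^2\norm\zeta^2-(\eta L+\tfrac14)\norm w^2.
\]
Moreover, $e_t\le-\frac12(1-\eta^2L^2)\norm w^2\le-(\eta L+\frac14)\norm w^2$. Insert both bounds into \eqref{onestep} with $u=z^*$ and take expectations.
\end{proof}

\section{Antithetic Minimax Catalyst Scheme}\label{sec_cat}

Algorithm~\ref{alg_aeg} processes its samples sequentially. We now reduce the number of steps to $\tilde\cO(\chi)$, working again in the original variables. Acceleration compares each iterate with the previous one, so the inequality \eqref{coercive} at $z^*$ is no longer enough. We use $\bar G_\infty$, which is the exact gradient operator of a convex-concave function. This function is the expected proximal average \cite{bauschke,goebel} of two samples.

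\begin{lemma}\label{lem_env}
Let $0<\alpha\le1/(8L)$. There is a finite convex-concave function $\tilde F$ such that, for all $z,u\in Z$,
\begin{gather}
\tilde F(x,u_y)-\tilde F(u_x,y)\le\inner{\bar G_\infty(z)}{z-u},\label{env1}\\
\tilde F(z)\ge F(z)-\tfrac\alpha4V_p(z),\qquad \tilde F(x^*,y)\le f^*+\tfrac\alpha4\sigma_d^2.\label{env2}
\end{gather}
\end{lemma}

\begin{proof}
For a pair of samples, let
\[
\Psi(z,w)=\tfrac12F(z-w,\xi)+\tfrac12F(z+w,\xi')+\tfrac1{2\alpha}\big(\norm{w_x}^2-\norm{w_y}^2\big).
\]
This function is convex in $(x,w_x)$ and concave in $(y,w_y)$. Its gradient satisfies
\[
(\nabla_x\Psi,-\nabla_y\Psi)=G_+(z,w),\qquad
(\nabla_{w_x}\Psi,-\nabla_{w_y}\Psi)=w/\alpha-G_-(z,w).
\]
Hence $w^\infty$ is a saddle point of $\Psi(z,\cdot)$. Let $P(z)=\Psi(z,w^\infty)$ be the saddle value. For any $x'$, joint convexity and $\nabla_{w_x}\Psi(z,w^\infty)=0$ give
\[
P(x',y)\ge\min_{w_x}\Psi\big((x',y),(w_x,w^\infty_y)\big)\ge P(z)+\inner{\nabla_x\Psi(z,w^\infty)}{x'-x}.
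\]
Thus $P(\cdot,y)$ has this subgradient at every point and is convex. The symmetric statement holds in $y$. Next, set $w_y=0$, linearize both samples in $x$ at a point $z'=(x',y)$, and minimize over $w_x$. We obtain
\[
P(x,y)\ge\Psi(z',0)+\inner{\nabla_x\Psi(z',0)}{x-x'}-\tfrac\alpha2\norm{[G_-(z',0)]_x}^2.
\]
A symmetric upper bound follows by linearizing in $y$ at a point $(x,y')$. With $z'=z$, these two bounds show that $\tilde F:=\EE P$ is finite. The subgradient inequalities give \eqref{env1}. The lower bound with $x'=x$ gives the first part of \eqref{env2}. The upper bound with $(x,y')=z^*$, together with $\inner{\nabla_yF(z^*)}{y-y^*}\le0$, gives the second.
\end{proof}

The function $\tilde F$ need not be strongly concave, so we regularize it around a point $y^0\in Y$:
\[
h(x)=\max_{y\in Y}\Big\{\tilde F(x,y)-\tfrac\beta2\norm{y-y^0}^2\Big\},\qquad\beta=\mu_d/12.
\]
The next lemma compares $h$ with $f$. Its factor $1+\alpha L^2/\mu_d$ produces the middle term of the complexity.

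\begin{lemma}\label{lem_transfer}
Let $0<\alpha\le1/(8L)$ and $C_\alpha=6(1+\alpha L^2/\mu_d)$. For every $x\in X$,
\[
\frac{f(x)-f^*}{C_\alpha}\le h(x)-h(x^*)+\beta\norm{y^0-y^*}^2+\tfrac34\alpha\sigma^2.
\]
\end{lemma}

\begin{proof}
Let $\delta=f(x)-f^*$ and $\delta_0=F(x,y^*)-f^*\ge0$, and let $y_x$ maximize $F(x,\cdot)$ over $Y$. As in \cite[Lemma 4.1]{lanli}, strong concavity gives $\norm{y_x-y^*}^2\le2\delta/\mu_d$. Put $s=2/C_\alpha\le1/3$ and $v=y^*+s(y_x-y^*)$. By concavity, $F(x,v)-f^*\ge s\delta+(1-s)\delta_0$. Testing the maximum in $h(x)$ at $v$, and using \eqref{env2} and \eqref{varp}, we get
\[
h(x)-f^*\ge s\delta+(1-s)\delta_0
-\frac\alpha4\Big(3\sigma_p^2+6L\delta_0+\frac{6L^2s^2\delta}{\mu_d}\Big)
-\beta\norm{y^0-y^*}^2-\frac{2\beta s^2\delta}{\mu_d}.
\]
The coefficient of $\delta_0$ is at least $1-\frac13-\frac3{16}>0$. The coefficient of $\delta$ is
\[
s-s^2\Big(\frac{3\alpha L^2}{2\mu_d}+\frac16\Big)\ge s-\frac{s^2C_\alpha}4=\frac1{C_\alpha}.
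\]
Finally, $h(x^*)\le f^*+\alpha\sigma_d^2/4$ by \eqref{env2}.
\end{proof}

Algorithm~\ref{alg_cat} describes one epoch of the scheme. Following \cite{lanli}, the inner solver returns an average, which serves as the next iterate, and its last point, which drives the momentum. Let $D$ be the Euclidean diameter of $Z$. For a target accuracy $\epsilon$, we set
\begin{gather}
K=\big\lceil3\sqrt{\mu_d/\mu_p}\,\big\rceil,\qquad
\alpha=\min\Big\{\frac1{8L},\ \frac\epsilon{60\sigma^2},\ \frac{\sqrt{\mu_d\epsilon/60}}{L\sigma}\Big\},\qquad
b=\Big\lceil\frac{24K}{\alpha L}\Big\rceil,\qquad \eta=\frac1{6L},\label{par1}\\
\Gamma=2+\frac{32KLD^2}\epsilon,\qquad
T=\Big\lceil\frac{\log\Gamma}{\log(1+\eta\beta)}\Big\rceil,\qquad
p_t=\frac{\eta\beta(1+\eta\beta)^t}{(1+\eta\beta)^T-1}\quad(0\le t<T).\label{par2}
\end{gather}
If $\sigma=0$, then $\alpha=1/(8L)$. The weights $p_t$ sum to one and are at most $2\eta\beta$. Define $\tau_1=1$, and define $\tau_k\ge1$ by $\tau_k^2-\tau_k=\tau_{k-1}^2-\tau_{k-1}/2$. Direct substitution shows that $\frac14\le\tau_k-\tau_{k-1}\le\frac12$. Hence
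\begin{align}\label{tau}
\tau_k\le k,\qquad A_k:=\tau_k^2-\tau_k/2=\tfrac12\textstyle\sum_{i\le k}\tau_i\ge k^2/16.
\end{align}

\begin{algorithm}[H]
\caption{\texttt{A-Catalyst}$(z^0)$: one epoch of the antithetic catalyst scheme}\label{alg_cat}
\begin{algorithmic}
\STATE {\bf Input:} $z^0=(x^0,y^0)\in Z$. Set $\bar x_0=\tilde x_0=x^0$.
\FOR{$k=1,\ldots,K$}
\STATE Set $\gamma_k=1/\tau_k$, \ $c_k=\gamma_k\bar x_{k-1}+(1-\gamma_k)\tilde x_{k-1}$ \ and \ $\psi(z)=\frac\beta2\norm{z-(c_k,y^0)}^2$.
\STATE Starting from $z^0$, perform $T$ steps \eqref{step}. Here $g_t$ and $\hat g_t$ each average $b$ independent outputs of $\texttt{ANT}_\infty(\cdot\,;\alpha)$, at $z_t$ and at $\hat z_t$ respectively.
\STATE Set $\tilde z_k=(\tilde x_k,\tilde y_k)=\sum_tp_t\hat z_t$ \ and \ $\bar x_k=[x_T-(1-\gamma_k)\tilde x_{k-1}]/\gamma_k$.
\ENDFOR
\STATE {\bf Output:} $\tilde x_K$ and $z^+=\sum_k\pi_k\tilde z_k$, where $\pi_k=\tau_k/(2A_K)$.
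\end{algorithmic}
\end{algorithm}

We first characterize one inner run. As in the error condition of \cite{lanli}, the dual reference point may depend on the run. We keep the bound linear in the operator, and we leave the variance along the run unestimated.

\begin{lemma}\label{lem_inner}
Consider one inner run, and let $\bar V=\sum_tp_t\EE V(\hat z_t)$ and $\iota=\beta D^2/\Gamma$. Let $u\in Z$ be a random point such that $u_x$ is determined before the run. Then
\[
\EE\Big[\sum_tp_t\big(\inner{\bar G_\infty(\hat z_t)}{\hat z_t-u}+\psi(\hat z_t)-\psi(u)\big)
+\tfrac\beta2\norm{x_T-u_x}^2\Big]\le2\iota+\frac{2\bar V}{Lb}.
\]
\end{lemma}

\begin{proof}
Denote the weighted sum in the statement by $W(u)$. Let $\zeta_t=\hat g_t-\bar G_\infty(\hat z_t)$ and $\bar\zeta=\sum p_t\zeta_t$. Multiply \eqref{onestep} by $p_t/\eta$ and sum. Since $(1+\eta\beta)^T\ge\Gamma\ge2$, we obtain, for all $u\in Z$,
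\begin{align}\label{innerraw}
W(u)+\tfrac\beta2\norm{z_T-u}^2\le\iota+\tfrac1\eta\textstyle\sum p_te_t-\sum p_t\inner{\zeta_t}{\hat z_t-u}.
\end{align}
Let $z^\circ$ be the saddle point on $Z$ of $\Phi(x,y)=\tilde F(x,y)+\frac\beta2\norm{x-c_k}^2-\frac\beta2\norm{y-y^0}^2$. It is determined before the run. By \eqref{env1},
\[
W(z^\circ)\ge\textstyle\sum p_t[\Phi(\hat x_t,y^\circ)-\Phi(x^\circ,\hat y_t)]\ge0.
\]
Thus \eqref{innerraw} and \eqref{et} give $\frac\beta2\EE\norm{z_T-z^\circ}^2\le\iota+5\eta\bar V/b$.

For the point $u$ in the statement, the last term of \eqref{innerraw} is the sum of $-\sum p_t\inner{\zeta_t}{\hat z_t-(u_x,y^\circ)}$, which has mean zero, and
\[
\inner{\bar\zeta_y}{u_y-y^\circ}\le\tfrac\beta2\norm{u_y-y_T}^2+\tfrac\beta2\norm{y_T-y^\circ}^2+\tfrac1\beta\norm{\bar\zeta}^2.
\]
The first term on the right cancels against the left-hand side of \eqref{innerraw}. Since $p_t\le2\eta\beta$, we have $\EE\norm{\bar\zeta}^2\le2\eta\beta\bar V/b$. The remaining terms add up to at most $2\iota+12\eta\bar V/b$, which is the claimed bound.
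\end{proof}

The usual analysis of acceleration uses a reference point that combines the solution and the previous iterate, and it passes to function values at both. We pass to function values with only half of the weight of the solution. The other half retains the operator, so that \eqref{coercive} can pay for the variance.

\begin{lemma}\label{lem_epoch}
With $\nu=\frac54\alpha\sigma^2+4K\iota$, the output of Algorithm~\ref{alg_cat} satisfies
\[
\frac{\EE f(\tilde x_K)-f^*}{C_\alpha}+\tfrac14\EE\norm{z^+-z^*}_\mu^2\le\tfrac18\norm{z^0-z^*}_\mu^2+\nu.
\]
\end{lemma}

\begin{proof}
For the $k$-th inner run, let $\bar V_k$ be as in Lemma~\ref{lem_inner}, and put
\[
M_k=\EE\sum_tp_t\inner{\bar G_\infty(\hat z_t)}{\hat z_t-z^*},\qquad
H_k=\EE h(\tilde x_k)-h(x^*),\qquad d_k=\EE\norm{\bar x_k-x^*}^2.
\]
Write $\gamma=\gamma_k$, let $v$ attain the maximum in $h(\tilde x_k)$, and take
\[
u=\tfrac\gamma2z^*+\tfrac\gamma2(x^*,v)+(1-\gamma)(\tilde x_{k-1},v).
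\]
Then $u_x$ is determined before the run, $c_k-u_x=\gamma(\bar x_{k-1}-x^*)$, and $x_T-u_x=\gamma(\bar x_k-x^*)$. By \eqref{env1} and convexity,
\begin{align*}
\inner{\bar G_\infty(\hat z_t)}{\hat z_t-u}
&\ge\tfrac\gamma2\inner{\bar G_\infty(\hat z_t)}{\hat z_t-z^*}+(1-\tfrac\gamma2)\tilde F(\hat x_t,v)
-\tfrac\gamma2\tilde F(x^*,\hat y_t)-(1-\gamma)\tilde F(\tilde x_{k-1},\hat y_t),\\
\psi(\hat z_t)-\psi(u)
&\ge(1-\tfrac\gamma2)\tfrac\beta2\big(\norm{\hat y_t-y^0}^2-\norm{v-y^0}^2\big)
-\tfrac{\gamma\beta}4\norm{y^*-y^0}^2-\tfrac{\beta\gamma^2}2\norm{\bar x_{k-1}-x^*}^2.
\end{align*}
We have $\tilde F(x,\hat y_t)-\frac\beta2\norm{\hat y_t-y^0}^2\le h(x)$ for every $x\in X$, and $\sum p_t\tilde F(\hat x_t,v)-\frac\beta2\norm{v-y^0}^2\ge h(\tilde x_k)$. Lemma~\ref{lem_inner} therefore yields
\[
(1-\tfrac\gamma2)H_k-(1-\gamma)H_{k-1}+\tfrac\gamma2M_k+\tfrac{\beta\gamma^2}2(d_k-d_{k-1})
\le\tfrac{\gamma\beta}4\norm{y^0-y^*}^2+2\iota+\frac{2\bar V_k}{Lb}.
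\]
After multiplication by $\tau_k^2$, the first two terms become $A_kH_k-A_{k-1}H_{k-1}$, with $A_0=0$. Sum over $k$ and divide by $A_K$. By \eqref{tau} we have $\sum\pi_k=1$ and $\tau_k^2/A_K\le2K\pi_k$, so
\[
H_K+\sum_k\pi_kM_k\le\frac{8\beta}{K^2}\norm{x^0-x^*}^2+\frac\beta2\norm{y^0-y^*}^2+4K\iota+\frac{4K}{Lb}\sum_k\pi_k\bar V_k.
\]
On the other hand, \eqref{coercive} and convexity give
\[
\sum_k\pi_kM_k\ge\tfrac14\EE\norm{z^+-z^*}_\mu^2+\frac\alpha6\sum_k\pi_k\bar V_k-\frac\alpha2\sigma^2.
\]
The variance terms can be dropped, because $4K/(Lb)\le\alpha/6$. To finish, bound $H_K$ from below by Lemma~\ref{lem_transfer}, and note that $8\beta/K^2\le\mu_p/8$ and $3\beta/2=\mu_d/8$.
\end{proof}

Restarting the epochs gives the main result of this section.

\begin{theorem}\label{thm_cat}
Assume (A1)--(A3), and let $\epsilon>0$. Run $E=\lceil\log_2\Gamma\rceil$ epochs of \texttt{A-Catalyst} with the parameters \eqref{par1}--\eqref{par2}. Start the first epoch from $z_0$, and each later one from the preceding $z^+$. Then the last $\tilde x_K$ satisfies $\EE f(\tilde x_K)-f^*\le\epsilon$. The scheme performs $\cO(\chi\log^2\Gamma)$ extragradient steps. Its number of samples and its expected number of SFO calls are both
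\[
\cO\Big(\Big[\kappa+\chi\frac\sigma{\sqrt{\mu_p\epsilon}}+\frac{\sigma^2}{\mu_p\epsilon}\Big]\log^2\Gamma\Big).
\]
\end{theorem}

\begin{proof}
Let $R_e$ be the expected squared $\mu$-distance to $z^*$ after $e$ epochs. Lemma~\ref{lem_epoch} gives $R_{e+1}\le R_e/2+4\nu$, and hence $R_e\le2^{-e}\mu_dD^2+8\nu$. Apply the lemma to the last epoch. Using $C_\alpha\le12L/\mu_d$ for the terms without $\sigma$, we obtain
\[
\EE f(\tilde x_K)-f^*\le C_\alpha\Big(\frac{\mu_dD^2}{4\Gamma}+2\nu\Big)
\le15\alpha\sigma^2+\frac{15\alpha^2L^2\sigma^2}{\mu_d}+\frac{(3+8K)LD^2}\Gamma
\le\frac\epsilon4+\frac\epsilon4+\frac{11\epsilon}{32}.
\]
Since $T=\cO((L/\mu_d)\log\Gamma)$, the number of steps is $EKT=\cO(\chi\log^2\Gamma)$. Each step uses $4b$ samples and $12b$ calls on average. Finally,
\[
bEKT=\cO\Big(\frac{K^2\log^2\Gamma}{\alpha\mu_d}\Big)=\cO\Big(\frac{\log^2\Gamma}{\alpha\mu_p}\Big),
\]
and substituting the value of $\alpha$ gives the claim.
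\end{proof}

The $b$ oracle outputs in a batch can be computed in parallel. They require $1+\max_{i\le b}J_i$ sequential rounds of SFO calls, which is $\cO(\log b)$ on average. Hence the expected number of sequential rounds is also $\tilde\cO(\chi)$.

\section{Lower Complexity Bounds}\label{sec_lower}

Throughout this section we fix $L\ge4\mu_d\ge4\mu_p>0$, together with $\sigma_p$, $\sigma_d$ and $\Delta$. An instance is a problem of any dimension that satisfies (A1)--(A3) and $\norm{z_0-z^*}_\mu^2\le\Delta$. Methods may be randomized. They know the parameters and the set $Z$, and they return a point $\hat z\in Z$. All our instances have $z_0=0$.

The first bound is purely statistical. A weak mean coupling amplifies the primal error along one direction, and $N$ samples reveal only a part of this direction. The exponential term comes from the familiar device of a rare informative sample; compare \cite{ws}.

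\begin{theorem}\label{thm_lower}
Consider a method that draws at most $N\ge1$ samples and sees each function $F(\cdot,\xi)$ in full. Let
\[
B=\max\Big\{\Delta e^{-4N/\kappa},\ \min\Big\{\Delta,\frac S{8N}\Big\}\Big\}.
\]
There is an instance of dimension $4N+1$ on which
\[
\EE\norm{\hat z-z^*}_\mu^2\ge\frac B4,\qquad
\EE\Gap(\hat z)\ge\frac B8\Big(1+\frac{\chi^2}{16N}\Big).
\]
If $\sigma_d=0$, the second bound also holds for the primal gap.
\end{theorem}

\begin{proof}
Let $n=4N$, let $X$ be the ball of radius $r$ about the origin of $\RR^n$, and let $Y=[-Lr/\mu_d,Lr/\mu_d]$. For $\theta\in\{\pm1\}^n$, set $x^*=r\theta/\sqrt n$. A sample contains a uniformly random index $i\le n$, and
\begin{align}\label{hard}
F(x,y,\xi)=\phi(x,\xi)+\frac L2\,y\Big(\theta_ix_i-\frac r{\sqrt n}\Big)-\frac{\mu_d}2y^2.
\end{align}
We use two choices of $\phi$ and $r$.
\begin{itemize}
\item[(a)] Take $\phi=\frac{sL}4\norm{x-x^*}^2$ and $\mu_pr^2=\Delta$, where $s$ is an independent Bernoulli variable with mean $2/\kappa\le1/2$.
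\item[(b)] If $\sigma_p^2/\mu_p\ge S/2$, take $\phi=\frac{\mu_p}2\norm x^2-\mu_pr\sqrt n\,\theta_ix_i$ and $\mu_pr^2=\min\{\Delta,S/(8N)\}$.
\end{itemize}
In both cases the samples are convex-concave. The diagonal and off-diagonal parts of their Hessians each have norm at most $L/2$, so (A1) holds. Put $t(x)=r-\inner\theta x/\sqrt n\in[0,2r]$. Up to an additive constant,
\[
F(x,y)=\frac{\mu_p}2\norm{x-x^*}^2-\frac L{2\sqrt n}\,y\,t(x)-\frac{\mu_d}2y^2.
\]
Thus (A2) holds and $z^*=(x^*,0)$. At $z^*$, the $y$-gradient of every sample vanishes. The $x$-gradient vanishes in case (a), and has variance at most $\mu_p^2r^2n\le\mu_pS/2\le\sigma_p^2$ in case (b). This proves (A3). For $x\in X$, the unconstrained maximizer in $y$ lies in $Y$, and $\norm{x-x^*}\ge t(x)$. Hence
\begin{align}\label{hardgap}
\norm{z-z^*}_\mu^2\ge\mu_pt(x)^2,\qquad
f(x)-f^*=\frac{\mu_p}2\norm{x-x^*}^2+\frac{L^2t(x)^2}{8n\mu_d}
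\ge\frac{\mu_pt(x)^2}2\Big(1+\frac{\chi^2}{16N}\Big).
\end{align}

Draw $\theta$ uniformly at random. In case (a), let $\mathcal E$ be the event that all $N$ samples have $s=0$. Its probability is $(1-2/\kappa)^N\ge e^{-4N/\kappa}$. In case (b), let $\mathcal E$ be the sure event. On $\mathcal E$, the samples depend on at most $N$ signs of $\theta$. Conditionally on the samples and on the randomness of the method, the other signs remain uniform. The conditional mean of $\inner\theta{\hat x}/\sqrt n$ is therefore at most $r\sqrt{N/n}=r/2$. By Jensen's inequality, $\EE\,t(\hat x)^2\ge\Pr(\mathcal E)\,r^2/4$, and the same bound holds for some fixed $\theta$. In view of \eqref{hardgap}, cases (a) and (b) give the two terms of $B$.

If $\sigma_p^2/\mu_p<S/2$, then $\sigma_d^2/\mu_d\ge S/2$. We then use (b) with the roles of the two players exchanged and the sign of the objective reversed. This is allowed because (b) does not use $\mu_p\le\mu_d$, and it bounds the dual part of the gap. No exchange is needed when $\sigma_d=0$.
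\end{proof}

We next consider \emph{one-call methods}, in which every SFO call is answered with a fresh sample. The hard instance has no noise at the saddle point, and each of its samples is itself strongly-convex-strongly-concave.

\begin{theorem}\label{thm_one}
For every one-call method that makes at most $N$ calls, there is an instance with $V(z^*)=0$ on which
\[
\EE\norm{\hat z-z^*}_\mu^2\ge\tfrac12\Delta e^{-4N/\chi^2}.
\]
\end{theorem}

\begin{proof}
We work in the scaled variables. Let $X=Y$ be the ball of radius $\sqrt{\Delta/2}$ about the origin of $\RR^n$, and fix $x^*,y^*$ on its boundary. A sample is a Haar-distributed orthogonal matrix $A$, and
\[
F_0(x,y,A)=\tfrac12\norm{x-x^*}^2+\tfrac\chi2\inner{y-y^*}{A(x-x^*)}-\tfrac12\norm{y-y^*}^2.
\]
In the original variables the coupling has norm $L/2$, so (A1)--(A3) hold with $V(z^*)=0$. We present the method with $F_0(U^\top x,U'^\top y,A)$, where the independent Haar matrices $U,U'$ are drawn once. It suffices to prove the bound on average over $U,U'$. We express all vectors in the coordinates of $F_0$, and we treat the output as a last query.

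Let $\cS$ be the span of the $x$-parts of the queries and answers so far, and let $\cS'$ be the span of their $y$-parts. The interaction uses $U$ only through adaptively chosen products with $U$ and $U^\top$. We use the standard conditioning property of Haar matrices (see, e.g., \cite{vamp}): given such products, which determine $U$ on $\cS$, its restriction to $\cS^\perp$ is a uniformly random isometry onto $(U\cS)^\perp$. Consequently, a query either leaves $\cS$ unchanged or adds to it a uniformly random unit vector of $\cS^\perp$. The $x$-part of the answer is
\[
x-x^*+\zeta,\qquad\zeta=\tfrac\chi2A^\top(y-y^*).
\]
Since $A$ is fresh, $\zeta$ has a uniformly random direction given the past. The same statements hold for $\cS'$.

At most $4N+2$ random unit vectors arise in this way. Each has an expected squared projection of at most $(2N+2)/(n-2N)$ onto the current $\cS+\RR x^*$, or onto $\cS'+\RR y^*$, respectively. Fix $\delta\in(0,1/2)$. For large $n$, with probability at least $1-\delta$, all these projections have length at most $\delta$. We work on this event and follow
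\[
m=\min\{\dist(x^*,\cS)^2,\ \dist(y^*,\cS')^2\},
\]
which initially equals $\Delta/2$. A query multiplies $m$ by at least $1-\delta^2$.

After the query we have $x\in\cS$ and $y\in\cS'$, so $\norm\zeta^2\ge\chi^2m/4$. Let $\Pi$ be the projection onto $\cS^\perp$. The Gram matrix of $\Pi x^*/\norm{\Pi x^*}$ and $\Pi\zeta/\norm\zeta$ has diagonal entries at least $1-\delta^2$ and off-diagonal entries at most $\delta$ in absolute value. Its eigenvalues are thus at least $1-2\delta$. After the answer is added to $\cS$, the squared distance from $x^*$ to $\cS$ becomes
\[
\min_{a\in\RR}\norm{(1+a)\Pi x^*-a\Pi\zeta}^2
\ge(1-2\delta)\,m\min_{a\in\RR}\Big[(1+a)^2+\frac{a^2\chi^2}4\Big]=\frac{(1-2\delta)\,m}{1+4/\chi^2}.
\]
The same bound holds for $y^*$. The output lies in the final $\cS\times\cS'$, and so
\[
\EE\norm{\hat z-z^*}_\mu^2\ge(1-\delta)(1-2\delta)^{2N+1}(1+4/\chi^2)^{-N}\Delta.
\]
Choosing $\delta$ small enough proves the theorem.
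\end{proof}

We can now compare the upper and lower bounds.

\begin{corollary}\label{cor_table}
Let $L\ge4\mu_d$ and $0<\epsilon\le\Delta/256$. The least number of samples with which some method attains expected error at most $\epsilon$ on every instance is given, up to absolute constants, by Table~\ref{table}. For the primal gap, the bound of Theorem~\ref{thm_cat} is optimal up to the factor $\log^2\Gamma$ over the instances with $V(z^*)\le\sigma^2$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm_aeg} and Corollary~\ref{cor_one}. The factor $1+5760\chi^2/T$ that multiplies the exponential term is $\cO(L/\mu_d)$ in the former and $\cO(1)$ in the latter.

Suppose that $N$ samples suffice for the gap. Theorem~\ref{thm_lower} gives $B(1+\chi^2/N)\le128\epsilon\le\Delta/2$. The minimum in $B$ must then equal $S/(8N)$, so
\[
N\ge\frac S{1024\epsilon},\qquad N\ge\frac\chi{32}\sqrt{\frac S\epsilon}.
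\]
Also, $\chi^2/N=(L/\mu_d)(\kappa/N)\ge(L/\mu_d)e^{-N/\kappa}$. Hence $N\ge\frac\kappa5\log\frac{L\Delta}{128\mu_d\epsilon}$, which has the required order because $L\Delta/(\mu_d\epsilon)\ge1024$. The bound for the distance follows in the same way from $B\le4\epsilon$. For one-call methods, add Theorem~\ref{thm_one} and use $\Gap(z)\ge\frac12\norm{z-z^*}_\mu^2$. For the primal gap, take $\sigma_p=\sigma$ and $\sigma_d=0$ in Theorem~\ref{thm_lower}.
\end{proof}

The instance \eqref{hard} also shows what happens without strong convexity. With $\phi=0$, it is convex-strongly-concave and has no noise at its saddle point. The same proof gives an expected primal gap of at least $L^2r^2/(128\mu_dN)$. In that case $\Omega(L^2r^2/(\mu_d\epsilon))$ samples are necessary, however they are accessed. This is the square of the noiseless complexity $Lr/\sqrt{\mu_d\epsilon}$.

\section{Concluding Remarks}

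We have determined the sample complexity of strongly-convex-strongly-concave problems with smooth convex-concave samples in terms of the noise at the saddle point. Two calls per sample are enough to attain it, and the gap carries a term $\chi\sqrt{S/\epsilon}$ that the distance does not. For the primal gap, a catalyst scheme attains the sample complexity and the noiseless number of steps together, up to logarithmic factors.

Two restrictions remain. Our upper bounds use (A1) outside $Z$, both in Lemma~\ref{lem_par} and in the oracle calls, so they do not cover samples that are convex-concave only on $Z$. In addition, Theorem~\ref{thm_cat} concerns the primal gap and depends on $\sigma^2/\mu_p$ in place of $S$. We have not shown that the duality-gap bound of Table~\ref{table} can be attained in $\tilde\cO(\chi)$ steps.

\end{document}
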